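# Unanticipated windfalls: the regret of dynamic service composition under heavy-tailed replenishment

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A service platform must accept or reject requests on arrival while its inventory is topped up at random. We study the optimal regret against hindsight when the top-ups have no maximum size. Arrivals are i.i.d., there are finitely many request types, the initial inventory is fixed, the horizon $T$ is known, and replenishment has a tail of order $x^{-\alpha}$ with $1<\alpha<2$.

Suppose there is one service and its mean supply leaves nothing for the least valuable class of requests. If the optimal dual price is unique, the optimal regret is $\Theta(T^{3-2\alpha})$ for $\alpha<3/2$ and $O(\log T)$ otherwise. If it is not unique, the threshold moves to the golden ratio $\varphi$. The optimal regret is then $\Theta\big(T^{1+1/\alpha-\alpha}(\log T)^{(\alpha-1)^2}\big)$ for $\alpha<\varphi$, $\Theta\big((\log T)^{3-\varphi}\big)$ at $\alpha=\varphi$, and $O(\log T)$ for $\alpha>\varphi$.

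With two or more services, the worst order over fixed instances is $T^{2-\alpha}$ under a unique dual price and $T^{1/\alpha}$ in general. The lower bounds hold even for known distributions. Each polynomial rate is attained by a policy whose only distributional information is an upper bound on the tail.

**KEYWORDS**
Online resource allocation, service composition, replenishment, heavy tails, regret lower bounds

## 1. Introduction

On a manufacturing cloud, each request needs a bundle of services and must be answered at once. The supply of services is outside the operator's control. Hu et al. (2024) formalise this as Dynamic Service Composition with Unanticipated Replenishment (DSC-UR) and state an $O(\sqrt T)$ regret bound for a dual-price policy.

One stated feature of their model is that no maximum replenishment is assumed. This matters in practice, since one large provider can add more capacity than many small ones. Their analysis, however, applies Hoeffding's inequality to the replenishment, and their constant depends on its upper bound. We ask how far the guarantee can be extended once that bound is removed.

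Extra supply never lowers revenue, but it can raise regret. Call a delivery a *windfall* if it covers all remaining demand. A windfall makes the stock already on hand worthless, and a clairvoyant would have sold that stock to low-value requests beforehand.

This suggests the answer for one service. With tail index $\alpha$, a windfall occurs with probability about $T^{1-\alpha}$. If supply exactly balances high-value demand, the stock at risk is about $T^{1/\alpha}$. The product grows when $\alpha^2-\alpha-1<0$, that is, when $\alpha<\varphi=(1+\sqrt5)/2$. Without exact balance, the stock at risk comes from an earlier large delivery and has mean about $T^{2-\alpha}$. We prove that these heuristic exponents are correct and find the exact logarithmic factors.

**Table 1.** Largest order of the optimal regret over fixed finite-type instances with replenishment tails of order $x^{-\alpha}$, $1<\alpha<2$.

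| | Unique optimal dual price | No restriction |
|---|---|---|
| One service | $T^{3-2\alpha}$, for $\alpha<3/2$ | $T^{1+1/\alpha-\alpha}(\log T)^{(\alpha-1)^2}$, for $\alpha<\varphi$ |
| Two or more services | $T^{2-\alpha}$ | $T^{1/\alpha}$ |

For the i.i.d. model of Section 3, the contributions are as follows.

1. For one service, we identify every instance whose optimal regret grows faster than $\log T$ and determine that regret up to a constant factor (Theorems 1 and 2).
2. We give a matching policy that needs only a tail bound. Learning the distributions costs an additive $O(\omega\log T)$, where $\omega\to\infty$ as slowly as desired.
3. For several services, we prove the upper bounds in the second row of Table 1 and construct matching instances with two services and two request types (Theorems 3 and 4). Thus $O(\sqrt T)$ regret is always achievable under finite variance, but cannot be guaranteed for any tail index in $(1,2)$.

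**Outline.** Section 2 reviews related work and Section 3 sets up the model. Section 4 treats one service, Section 5 treats several, and Section 6 concludes. Auxiliary results and proofs are in Appendices A and B.

## 2. Literature Review

Three lines of work bear on the problem.

### 2.1. *Online resource allocation*

Without replenishment, finitely many request types allow bounded regret (Arlotto and Gurvich 2019; Vera and Banerjee 2021). Li and Ye (2022) and Balseiro, Lu, and Mirrokni (2023) analyse dual-price methods for more general requests. Besbes, Kanoria, and Kumar (2022) and Zhang (2026) obtain polynomial regret exponents from the shape of a continuous request distribution. Our exponents come from the supply, and two request types suffice.

### 2.2. *Allocation with replenishment*

The closest work is Chen et al. (2026). For bounded replenishment they prove $\widetilde O(\sqrt T)$ regret in general and $O(\log T)$ regret on non-degenerate finite-type instances. They also prove an $\Omega(\sqrt T)$ lower bound on a degenerate instance. Vera et al. (2024) study constant regret with unit restocking. Yang et al. (2024) give competitive guarantees for replenishable budgets, and Chiefari, Stradi, and Marchesi (2026) treat bounded replenishment generated by the decision maker's actions.

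### 2.3. *Heavy tails*

The rate $T^{1/\alpha}$ and the use of truncated means are familiar from heavy-tailed bandits (Bubeck, Cesa-Bianchi, and Lugosi 2013), so that entry of Table 1 is the expected one. The principle that rare events are caused by a few large jumps is well established (Rhee, Blanchet, and Zwart 2019), as are tail estimates for busy periods (Zwart 2001). The random-walk bounds in Appendix A are of this classical kind.

Our policies also borrow known devices. These are nested protection levels (Talluri and van Ryzin 2004), the half-way thresholds of Arlotto and Gurvich (2019), and dual gradient descent (Neely 2010; Balseiro, Lu, and Mirrokni 2023).

To our knowledge, this literature leaves two questions unanswered:

1. What regret is achievable when replenishment has infinite variance?
2. Does non-degeneracy, or having only one service, then prevent polynomial regret?

## 3. Problem Formulation

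### 3.1. *Notations*

Vectors are bold, $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. Positive constants $c,C$ may change between lines. They, and the constants in $O(\cdot)$ and $\Theta(\cdot)$, may depend on the instance but not on $T$. All bounds are for sufficiently large $T$. We write
$$L=\log T,\qquad u(n)=n^{1/\alpha}L^{1-1/\alpha}.$$

### 3.2. *Problem description*

There are $I$ services and $J$ request types. Type $j$ pays $r_j>0$ and needs $\boldsymbol a_j\in\mathbb Z_+^I\setminus\{\boldsymbol 0\}$. Let $\bar r=\max_jr_j$ and $\bar a=\max_{i,j}a_{ij}$. The operator knows these data and $T$.

In timestep $t$, a replenishment $\boldsymbol R_t\in\mathbb Z_+^I$ arrives first. A request of type $j(t)$ follows, with $\mathbb P(j(t)=j)=\lambda_j>0$. With the remaining probability there is no request, which we encode by zero reward and zero consumption. Requests and replenishments are independent i.i.d. sequences, and $\boldsymbol b=\mathbb E\boldsymbol R_t$ is positive in each coordinate. Fix $\alpha\in(1,2)$.

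**Assumption 1.** *There is $M$ with $\mathbb P(R_{it}>x)\le Mx^{-\alpha}$ for all $i$ and all $x>0$.*

**Assumption 2.** *There is $M_0>0$ with $\mathbb P(R_{it}>x)\ge M_0x^{-\alpha}$ for all $i$ and all $x\ge1$.*

The upper bounds use only Assumption 1.

### 3.3. *Models*

With initial inventory $\boldsymbol Q_0$, the hindsight optimum is
$$\mathrm{OFF}_T=\max\Big\{\sum_{t=1}^Tr_{j(t)}x_t:\ \sum_{s\le t}\boldsymbol a_{j(s)}x_s\le\boldsymbol Q_0+\sum_{s\le t}\boldsymbol R_s\ \ \forall t,\quad x_t\in\{0,1\}\Big\}.$$
Let $\mathrm{LP}_T$ be its relaxation to $x_t\in[0,1]$. These are the programs (BP) and (LP) of Hu et al. (2024). An *optimal dual price* is a minimiser over $\boldsymbol p\ge\boldsymbol 0$ of
$$f(\boldsymbol p)=\boldsymbol b^\top\boldsymbol p+\sum_j\lambda_j(r_j-\boldsymbol a_j^\top\boldsymbol p)^+ .$$
A *plan* is a sequence of decisions that need not be feasible.

**Lemma 1.** *(a) A fractional plan can be rounded online to a binary plan whose cumulative consumption is never larger and whose revenue is at most $\sum_jr_j$ smaller.*

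*(b) Suppose the cumulative consumption of service $i$ under a binary plan never exceeds its cumulative supply by more than $\nu_i\ge0$. Following the plan whenever stock permits loses at most $\bar r\sum_i\lceil\nu_i\rceil$.*

By (a), $\mathrm{LP}_T-\mathrm{OFF}_T\le\sum_jr_j$. By (b), a fixed initial inventory changes offline and optimal online revenue by $O(1)$. We therefore take $\boldsymbol Q_0=\boldsymbol 0$. Weak duality then gives $\mathbb E\,\mathrm{OFF}_T\le T\min f$.

### 3.4. *Evaluation metric*

A policy earning $\mathrm{ALG}_T$ has regret $\mathbb E[\mathrm{OFF}_T-\mathrm{ALG}_T]$. Let $\mathrm{Regret}^*_T$ be the infimum over all online policies, including randomised policies that know both distributions.

## 4. Optimal Regret for One Service

Let $I=1$. List the distinct unit rewards $r_j/a_j$ as $v_1>\dots>v_K$ and put $v_{K+1}=0$. Requests with unit reward $v_k$ form *class $k$*. Let $S(s,t]$ be the supply in timesteps $s+1,\dots,t$, and let $d_k(s,t]$ be the number of units requested there by classes $1,\dots,k$. Define
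$$W_k(s,t]=S(s,t]-d_k(s,t],\qquad H_k(t)=\max_{0\le s\le t}W_k(s,t],\qquad\gamma_k=-\mathbb EW_k(0,1].$$
Here $H_k(t)$ is the stock left by greedily serving the top $k$ classes, with partial service allowed. The excess demand rates satisfy $\gamma_1<\dots<\gamma_K$.

Let $k^*$ be the least $k<K$ with $\gamma_k\ge0$. There are three kinds of instance.

- **Light:** no such $k$ exists.
- **Regular:** $\gamma_{k^*}>0$. The unique optimal dual price is $v_{k^*}$.
- **Critical:** $\gamma_{k^*}=0$. The optimal dual prices form the interval $[v_{k^*+1},v_{k^*}]$.

For example, take two equally likely unit-size types with rewards 2 and 1, one of which arrives in each timestep. Then $b=1/4$ is regular and $b=1/2$ is critical. Set
$$\rho(T)=\begin{cases}T^{3-2\alpha}&\text{regular, }\alpha<3/2,\\ \log T&\text{regular, }\alpha=3/2,\\ T^{1+1/\alpha-\alpha}(\log T)^{(\alpha-1)^2}&\text{critical, }\alpha<\varphi,\\ (\log T)^{3-\varphi}&\text{critical, }\alpha=\varphi,\\ 0&\text{otherwise.}\end{cases}$$

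### 4.1. *Basic properties*

Fix a feasible fractional solution, with stock $Q_t$ at the end of timestep $t$. Let $G_k(s)$ be the units it gives to classes $k+1,\dots,K$ up to time $s$. Let $D_k(s)$ be the units it denies to classes $1,\dots,k$ after time $s$.

**Lemma 2.** *The revenue of the solution equals $\mathrm{LP}_T-\sum_{k=1}^K(v_k-v_{k+1})\Delta_k$, where*
$$\Delta_k=\min_{0\le s\le T}\{Q_s+G_k(s)+D_k(s)\}\ge0.\tag{1}$$

The next lemma bounds the cost of holding too little stock and the cost of holding too much.

**Lemma 3.** *Let $t<T$.*

*(a) $\Delta_k\ge\min\{H_k(t)-Q_t,\ -W_k(t,T]-Q_t\}$.*

*(b) If $R_{t+1}\ge\bar a(T-t)$, then $\Delta_K\ge Q_t-H_K(t)$.*

### 4.2. *Regret lower bound*

An online policy is exposed to one of these costs at every time. The costs of holding can be summed over time, because the windfalls that cause them can be made disjoint events.

**Proposition 1.** *Let Assumption 2 hold, and fix $k<K$ and $\Lambda>0$. Let $\mathcal N\subseteq[T-1]$ be nonempty. For $n\in\mathcal N$, choose $0<w_n\le n$, write $t=T-n$, and put*
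$$\pi_n=\mathbb P\big(H_K(t)\le\Lambda w_n,\ H_k(t)\ge H_K(t)+2w_n\big),\qquad\chi_n=\mathbb P\big(W_k(t,T]\le-(\Lambda+2)w_n\big).$$
*Then, with $c$ depending only on the instance and $\Lambda$,*
$$\mathrm{Regret}^*_T\ge c\min\Big\{\min_{n\in\mathcal N}w_n\pi_n\chi_n,\ \sum_{n\in\mathcal N}w_n\pi_nn^{-\alpha}\Big\}-\sum_jr_j.\tag{2}$$

**Theorem 1.** *Under Assumptions 1 and 2, every one-service instance satisfies $\mathrm{Regret}^*_T\ge c\,\rho(T)$.*

### 4.3. *Details of the algorithm*

Fix a sequence $\omega=\omega_T\to\infty$ with $\omega\le L$. Set
$$\ell=\lceil\omega L\rceil,\qquad\eta=\omega^{-(\alpha-1)/8},\qquad\kappa=\frac{2M}{2-\alpha}+\frac M{\alpha-1}+4+2\bar a.$$

**Algorithm 1** (Tail-aware protection)

*Input:* $(r_j,a_j)_{j\in[J]}$, $T$, $\alpha$, $M$, $\omega$.

1. Reject all requests in the first $\ell$ timesteps. Let $\hat\lambda_j$ be the observed frequencies and $\hat b$ the average of $\min\{R_t,\omega^{1/4}\}$. Compute $\hat\gamma_k$ from these estimates.
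2. Put $y_0(t)=0$. For $1\le k<K$, put $y_k(t)=k\ell+g_k(T-t)$, where $\theta_k=(\hat\gamma_k+\hat\gamma_{k+1})/2$ and
$$g_k(n)=\begin{cases}0&\hat\gamma_k<-\eta,\\ \kappa u(n)&|\hat\gamma_k|\le\eta,\\ \theta_kn&\hat\gamma_k>\eta.\end{cases}$$
3. Start a fractional system with $Q_\ell=0$. At time $t>\ell$, allot $\min\{a,(Q_{t-1}+R_t-y_{k-1}(t))^+\}$ units to a class $k$ request of size $a$. Let $Q_t$ be the remaining stock.
4. Convert the allotments to *Accept* or *Reject* by Lemma 1(a).

**Lemma 4.** *Under Assumption 1, with probability $1-O(T^{-2})$ every estimate in step 1 is within $C\omega^{-(\alpha-1)/4}$ of its true value. The same holds coordinatewise for several services.*

We call such estimates *accurate*.

### 4.4. *Regret upper bound*

A *$k$-shortfall* is a timestep after $\ell$ in which a request of class at most $k$ is not allotted its full size. Let $\tau_k$ be the last one, with $\tau_k=\ell$ if there is none. In the next statement, $\Delta_k$ refers to the system started empty at time $\ell$.

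**Proposition 2.** *Let Assumption 1 hold and condition on accurate estimates. Write $n=T-t$.*

*(a) At every $k$-shortfall, $Q_t\le y_{k-1}(t)$. With probability $1-O(T^{-2})$, we have $\Delta_k\le Q_{\tau_k}$ for all $k$.*

*(b) Suppose $k\ge2$, $\gamma_{k-1}\ge0$ and $n\ge\ell$. Given any history with a $k$-shortfall at $t$, the probability that $\tau_k=t$ is at most $Cn^{-\alpha}$.*

*(c) For $n\ge\ell$, we have $\mathbb E\min\{Q_t,y_{K-1}(t)\}\le C(\ell+\psi(n))$. Here $\psi(n)=n^{2-\alpha}$ on regular instances and $\psi(n)=\min\{T^{1/\alpha},u(n)\}$ on critical ones.*

**Theorem 2.** *Under Assumption 1, Algorithm 1 has regret $O(\rho(T)+\omega\log T)$ on every one-service instance, and $\mathrm{Regret}^*_T=O(\rho(T)+\log T)$. If Assumption 2 also holds and $\rho\not\equiv0$, then $\mathrm{Regret}^*_T=\Theta(\rho(T))$.*

**Remark 1.** These rates cannot be proved through the relaxation LP-1 of Hu et al. (2024), which keeps only the constraint at time $T$. Take a regular or critical instance under both assumptions. With probability at least $cT^{1-\alpha}$, a delivery of size $\bar aT$ or more arrives in the second half of the horizon, and LP-1 accepts every request. Any feasible solution still typically rejects $\Theta(T)$ requests in the first half. So LP-1 exceeds $\mathrm{OFF}_T$ by $\Omega(T^{2-\alpha})$ in expectation, which is of larger order than $\rho(T)$.

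## 5. Optimal Regret for Several Services

### 5.1. *Regret upper bounds*

**Theorem 3.** *Let $I$ be arbitrary.*

*(a) Under Assumption 1, a policy whose only distributional input is $\alpha$ has regret $O(T^{1/\alpha})$. If the replenishment has finite variance, the same policy tuned with $\alpha=2$ has regret $O(\sqrt T)$.*

*(b) Under Assumption 1, if the optimal dual price is unique, a policy with no distributional input has regret $O(T^{2-\alpha})$.*

### 5.2. *Matching instances*

Take two services and two types. A *bundle* needs one unit of each service and pays 2. A *single* needs one unit of service 2 and pays 1.

**Theorem 4.** *Suppose the two services are replenished independently and satisfy Assumptions 1 and 2.*

*(a) If each type has probability $1/2$ and $\boldsymbol b=(1/2,1)$, then $\mathrm{Regret}^*_T=\Theta(T^{1/\alpha})$.*

*(b) If bundles have probability $4/5$, singles have probability $1/5$ and $\boldsymbol b=(1/10,1/5)$, then the optimal dual price is unique and $\mathrm{Regret}^*_T=\Theta(T^{2-\alpha})$.*

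Adding unused services extends both examples to any $I\ge2$.

**Remark 2.** Instance (a) and the critical instances of Section 4 satisfy the complementarity assumption of Hu et al. (2024) at every interior optimal price. Instance (b) has a non-degenerate induced LP in the sense of Chen et al. (2026). Neither condition can therefore replace a restriction on the tail.

### 5.3. *Summary*

Under Assumptions 1 and 2, the bound $\mathrm{Regret}^*_T=O(\sqrt T)$ holds throughout a class of instances exactly in these ranges:

1. One service with a unique dual price: $\alpha\ge5/4$.
2. One service: $\alpha>(1+\sqrt{17})/4$.
3. Several services with a unique dual price: $\alpha\ge3/2$.
4. Several services: no $\alpha\in(1,2)$.

## 6. Conclusion

Removing the cap on replenishment changes the achievable regret in DSC-UR. For one service, the loss is governed by the stock that a windfall makes worthless. It is polynomial below $\alpha=3/2$ on regular instances and below the golden ratio on critical ones. A second service removes the factor $T^{1-\alpha}$ from both polynomial rates.

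Our bounds concern fixed instances and are not uniform near critical balance. We have not separated bounded from logarithmic regret when $\rho\equiv0$. For several services we have found the worst rates, but have not classified every instance.

## References

Arlotto, A., and I. Gurvich. 2019. "Uniformly Bounded Regret in the Multisecretary Problem." *Stochastic Systems* 9 (3): 231–260.

Balseiro, S. R., H. Lu, and V. Mirrokni. 2023. "The Best of Many Worlds: Dual Mirror Descent for Online Allocation Problems." *Operations Research* 71 (1): 101–119.

Besbes, O., Y. Kanoria, and A. Kumar. 2022. "Dynamic Resource Allocation: Algorithmic Design Principles and Spectrum of Achievable Performances." arXiv:2205.09078.

Bubeck, S., N. Cesa-Bianchi, and G. Lugosi. 2013. "Bandits with Heavy Tail." *IEEE Transactions on Information Theory* 59 (11): 7711–7717.

Chen, Y., Y. Zhou, B. Mo, J. Ying, Y. Ruan, and Z. Ye. 2026. "Online Linear Programming with Replenishment." arXiv:2601.14629.

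Chiefari, E. F., F. E. Stradi, and A. Marchesi. 2026. "Online Resource Allocation with Replenishable Budgets." arXiv:2609.35384.

Feller, W. 1971. *An Introduction to Probability Theory and Its Applications*, Vol. II. 2nd ed. Wiley.

Hu, Y., F. Wu, X. Li, and Y. Yang. 2024. "Unanticipated Replenishment: Online Policy for Dynamic Service Composition in Manufacturing Cloud." Manuscript.

Li, X., and Y. Ye. 2022. "Online Linear Programming: Dual Convergence, New Algorithms, and Regret Bounds." *Operations Research* 70 (5): 2948–2966.

Neely, M. J. 2010. *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool.

Rhee, C.-H., J. Blanchet, and B. Zwart. 2019. "Sample Path Large Deviations for Lévy Processes and Random Walks with Regularly Varying Increments." *Annals of Probability* 47 (6): 3551–3605.

Talluri, K. T., and G. J. van Ryzin. 2004. *The Theory and Practice of Revenue Management*. Springer.

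Vera, A., A. Arlotto, I. Gurvich, and E. Levin. 2024. "Dynamic Resource Allocation: The Geometry and Robustness of Constant Regret." *Mathematics of Operations Research*.

Vera, A., and S. Banerjee. 2021. "The Bayesian Prophet: A Low-Regret Framework for Online Decision Making." *Management Science* 67 (3): 1368–1391.

Yang, J., P. Li, M. J. Islam, and S. Ren. 2024. "Online Allocation with Replenishable Budgets: Worst Case and Beyond." *Proc. ACM Meas. Anal. Comput. Syst.* 8 (1).

Zhang, J. 2026. "Online Resource Allocation with Continuous Random Consumption: Regret under Degeneracy." arXiv:2607.02196.

Zwart, A. P. 2001. "Tail Asymptotics for the Busy Period in the GI/G/1 Queue." *Mathematics of Operations Research* 26 (3): 485–493.

## Appendix A. Auxiliary results

### A.1. *Standard tools*

We use the Hoeffding–Azuma inequality, Doob's maximal inequality and the Sparre Andersen identity (Feller 1971, Section XII.7). The last concerns any random walk $Z_j$ with i.i.d. steps started at zero. If $q_0=1$ and $q_n=\mathbb P(Z_1\ge0,\dots,Z_n\ge0)$, then for $0\le z<1$,
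$$\sum_{n\ge0}q_nz^n=\exp\Big(\sum_{j\ge1}\frac{z^j}{j}\,\mathbb P(Z_j\ge0)\Big).\tag{A1}$$
Integrating the tail in Assumption 1 gives, for $h>0$,
$$\mathbb E(R-h)^+\le\frac M{\alpha-1}h^{1-\alpha},\qquad\mathbb E\min\{R,h\}^2\le\frac{2M}{2-\alpha}h^{2-\alpha}.\tag{A2}$$
By Young's inequality, for each $\epsilon>0$ there is $C_\epsilon$ such that
$$\kappa u(m)\le\epsilon m+C_\epsilon L\qquad\text{for all }m\ge0.\tag{A3}$$

### A.2. *Random-walk estimates*

Let $R_t\ge0$ be i.i.d. with mean $b$ and satisfy Assumption 1. Let $d_t\in[0,\bar a]$ be i.i.d. and independent of them. Put $X_m=\sum_{t\le m}(R_t-d_t)-m\,\mathbb E(R_1-d_1)$ and fix $\epsilon>0$.

**Lemma A.**

*(i) $\mathbb P(\max_{m\le n}|X_m|\ge x)\le Cnx^{-\alpha}$ for $x>0$. Hence $\mathbb E\max_{m\le n}|X_m|\le Cn^{1/\alpha}$.*

*(ii) For $x\ge1$, $\mathbb P(X_m\ge\epsilon\max\{m,x\}\text{ for some }m)\le Cx^{1-\alpha}$. Hence $Y=\sup_{m\ge0}(X_m-\epsilon m)$ satisfies $\mathbb P(Y>x)\le Cx^{1-\alpha}$ and $\mathbb E\min\{Y,n\}\le Cn^{2-\alpha}$. Also $\mathbb E\max_{0\le m\le n}(X_m-\epsilon m)\le Cn^{2-\alpha}$.*

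*(iii) Suppose steps are marked with positive probability, and the triples $(R_t,d_t,\text{mark}_t)$ are i.i.d. Then $\mathbb P(X_m\ge\epsilon m\text{ at every marked }m\le n)\le Cn^{-\alpha}$.*

*(iv) $\mathbb P(X_m<-\kappa u(m))\le2T^{-4}$ for every $m\ge1$.*

*If Assumption 2 also holds, then:*

*(v) There are $c_0,z_0>0$ such that $\mathbb P(X_n\le-c_0n^{1/\alpha}z^{1-1/\alpha})\ge\frac12e^{-2Mz}$ whenever $z\ge z_0$ and $n\ge z_0z$.*

*(vi) $\mathbb P(X_n\ge n^{1/\alpha})\ge c$ for all $n\ge1$.*

*Proof.* (i) Split $R_t=\min\{R_t,x\}+(R_t-x)^+$ and centre both parts. Apply Doob's inequality with second moments to the first part and with first moments to the second. By (A2), both bounds are $O(nx^{-\alpha})$. The same argument covers $d_t$, which satisfies Assumption 1 with constant $\bar a^\alpha$. Integrating gives the mean.

(ii) Apply (i) to the range $m\le x$ and to each range $2^ix<m\le2^{i+1}x$. The bounds sum to at most $C\sum_{i\ge0}(2^ix)^{1-\alpha}$. The event contains $\{Y>\epsilon x\}$, which gives the tail of $Y$. Integrate this tail up to $n$. For the last claim, use (i) at levels above $n$.

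(iii) Let $Z_j$ be the value of $X_m-\epsilon m$ at the $j$th marked time. This is a random walk with i.i.d. steps. The $j$th marked time is at least $j$, so (ii) gives $\mathbb P(Z_j\ge0)\le Cj^{1-\alpha}$.

Letting $z\uparrow1$ in (A1) shows that $\sum q_n<\infty$. Since $q_n$ is nonincreasing, $q_n\le C/n$. Differentiating (A1) gives
$$nq_n=\sum_{j=1}^n\mathbb P(Z_j\ge0)\,q_{n-j}\le\frac Cn\sum_{j\le n/2}j^{1-\alpha}+Cn^{1-\alpha}\sum_{j\ge0}q_j\le Cn^{1-\alpha}.$$
Thus $q_n\le Cn^{-\alpha}$. The first $n$ steps contain at least $cn$ marks except with exponentially small probability, which proves (iii).

(iv) Put $M'=\frac{2M}{2-\alpha}+\frac M{\alpha-1}$. For $x\ge0$ we have $e^{-x}\le1-x+\min\{x,1\}^2+(x-1)^+$. By (A2) with $h=1/\theta$, this gives $\mathbb Ee^{-\theta(R-b)}\le e^{M'\theta^\alpha}$. Chernoff's bound with $\theta=(L/m)^{1/\alpha}$ yields
$$\mathbb P\Big(\sum_{t\le m}(R_t-b)<-(M'+4)u(m)\Big)\le T^{-4}.$$
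By Hoeffding's inequality, the centred sum of the $d_t$ exceeds $\bar a\min\{m,\sqrt{2mL}\}$ with probability at most $T^{-4}$. This threshold is at most $2\bar au(m)$.

(v) Let $h=(n/z)^{1/\alpha}$, which is large when $z_0$ is large. The event $\{R_1,\dots,R_n\le h\}$ has probability at least $(1-Mz/n)^n\ge e^{-2Mz}$. Given this event, the steps remain independent, each has variance at most $Ch^{2-\alpha}$, and
$$\mathbb E[R\mid R\le h]-b\le-(h-b)\,\mathbb P(R>h)\le-\tfrac12M_0h^{1-\alpha}.$$
So $X_n$ has conditional mean at most $-M_0zh/2$ and conditional variance at most $Czh^2$. By Chebyshev's inequality, $X_n\le-M_0zh/4$ with conditional probability at least $1-C/z\ge1/2$. Finally, $zh=n^{1/\alpha}z^{1-1/\alpha}$.

(vi) Let $x=Bn^{1/\alpha}$ for a large constant $B$. For $s\le n$, require that $R_s>3x$, that no other $R_t$ with $t\le n$ exceeds $3x$, and that the other centred steps sum to at least $-x$. By Assumption 1 and (i), the last two conditions hold together with probability at least $1/2$. These $n$ events are disjoint, each has probability at least $c/n$, and each implies $X_n\ge2x-b-\bar a\ge n^{1/\alpha}$. □

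Because the steps are i.i.d., Lemma A also applies to sums read backwards from a fixed time.

## Appendix B. Proofs

### B.1. *Proof of Lemma 1*

(a) Let $F_j(t)$ be the sum of the fractional decisions on type $j$ up to time $t$. Accept a type $j$ request exactly when $\lfloor F_j(t)\rfloor$ increases. The number accepted by time $t$ is then $\lfloor F_j(t)\rfloor$, which lies in $(F_j(t)-1,F_j(t)]$.

(b) Charge each skipped request to a service that was short. The request needed at least one unit of that service. After $\lceil\nu_i\rceil$ charges to service $i$, its actual consumption stays at least $\nu_i$ below plan, so it cannot be short again. □

### B.2. *Proof of Lemma 2*

Build a network with one node per timestep. Node $t$ has an arc of capacity $R_t$ from the source and an uncapacitated arc to node $t+1$. If its request has class at most $k$, it also has an arc of capacity $a_{j(t)}$ to the sink. By max-flow min-cut, the most that classes $1,\dots,k$ can receive is
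$$U_k^*=\min_{0\le s\le T}\{S(0,s]+d_k(s,T]\}.$$
Add the classes in order, each time augmenting to a maximum flow. Augmenting paths never reduce the flow on an arc into the sink, so the final flow attains every $U_k^*$ at once.

A solution that gives $U_k$ units to classes $1,\dots,k$ earns $\sum_k(v_k-v_{k+1})U_k$. Hence $\mathrm{LP}_T=\sum_k(v_k-v_{k+1})U_k^*$. Conservation of stock gives
$$S(0,s]+d_k(s,T]-U_k=Q_s+G_k(s)+D_k(s),$$
so $U_k^*-U_k=\Delta_k$. □

### B.3. *Proof of Lemma 3*

(a) In (1), terms with $s\ge t$ are at least $G_k(t)$, and terms with $s\le t$ are at least $D_k(t)$. For each $s\le t$ we have $Q_t\ge W_k(s,t]-G_k(t)$, so $G_k(t)\ge H_k(t)-Q_t$. At most $Q_t+S(t,T]$ units can be served after $t$, so $D_k(t)\ge-W_k(t,T]-Q_t$.

(b) We have $G_K=0$ and $Q_s+D_K(s)=Q_T-W_K(s,T]$, so $\Delta_K=Q_T-H_K(T)$. The hypothesis gives $W_K(t,s]\ge0$ for all $s\ge t$. Hence $H_K(T)=H_K(t)+W_K(t,T]$. Combine this with $Q_T\ge Q_t+W_K(t,T]$. □

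### B.4. *Proof of Proposition 1*

Fix a policy. Let $A_n$ be the event defining $\pi_n$, and let $A_n'=A_n\cap\{Q_t\ge H_K(t)+w_n\}$. Both events are independent of the arrivals after $t=T-n$.

Suppose first that $\mathbb P(A_n\setminus A'_n)\ge\pi_n/2$ for some $n$. On that event, $H_k(t)-Q_t>w_n$ and $Q_t<(\Lambda+1)w_n$. If the event defining $\chi_n$ also occurs, Lemma 3(a) gives $\Delta_k\ge w_n$. Thus $\mathbb E\Delta_k\ge w_n\pi_n\chi_n/2$.

Otherwise $\mathbb P(A_n')\ge\pi_n/2$ for all $n$. Let
$$E_n=A_n'\cap\{R_{t+1}>(\bar a+\Lambda)n\}.$$
Then $\mathbb P(E_n)\ge c\pi_nn^{-\alpha}$, and $\Delta_K\ge w_n$ on $E_n$ by Lemma 3(b). On $E_n$, each $n'<n$ in $\mathcal N$ satisfies
$$H_K(T-n')\ge W_K(t,T-n']>\Lambda n>\Lambda w_{n'},$$
so $A_{n'}$ fails. The events $E_n$ are therefore disjoint, and $\mathbb E\Delta_K\ge c\sum_nw_n\pi_nn^{-\alpha}$.

In either case, Lemmas 1(a) and 2 give (2). □

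### B.5. *Proof of Theorem 1*

We may assume $\rho\not\equiv0$. Apply Proposition 1 with $k=k^*$. Intervals chosen for $\mathcal N$ mean their integer points. Since $\gamma_K>0$, Lemma A(ii) gives, uniformly in $t$,
$$\mathbb P(H_K(t)>x)\le Cx^{1-\alpha}.\tag{B1}$$

**Regular instances.** Put $\mu=\gamma_K-\gamma_k>0$. Choose $B$ with $MB^{-\alpha}\le M_0/2$, so that $\mathbb P(x<R\le Bx)\ge M_0x^{-\alpha}/2$ for $x\ge1$. For $\sqrt T\le n\le T/2$, set
$$t=T-n,\qquad m=\lfloor\delta n\rfloor,\qquad x=(2\bar a+4b)m,$$
where the constant $\delta\le1/2$ is chosen below. For $s\in(t-2m,t-m]$, consider four independent conditions:

1. $H_K(t-2m)\le m$.
2. $x<R_s\le Bx$.
3. The other replenishments in $(t-2m,t]$ total at most $x$.
4. Classes $k+1,\dots,K$ request at least $\mu m/2$ units in $(t-m,t]$.

Conditions 1, 3 and 4 each have probability at least $1/2$, by (B1), Markov's inequality and the law of large numbers respectively. Conditions 2 and 3 make the events for different $s$ disjoint. Their union therefore has probability at least $mM_0x^{-\alpha}/16\ge cn^{1-\alpha}$.

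On this union, $H_K(t)\le m+(B+1)x$. Also $R_s>2\bar am$, so $W_K(s-1,s']>0$ for $s\le s'\le t$. The maximum defining $H_K(t)$ is thus attained at a starting time before $s$. Using the same starting time for $H_k(t)$ gives $H_k(t)\ge H_K(t)+\mu m/2$.

Take $w_n=\mu m/4$ and $\Lambda=4\big(1+(B+1)(2\bar a+4b)\big)/\mu$. Then $\pi_n\ge cn^{1-\alpha}$. Since $\Lambda$ does not depend on $\delta$, we can choose $\delta$ so small that $w_n\le n$ and $(\Lambda+2)w_n\le\gamma_kn/2$. The law of large numbers then gives $\chi_n\ge1/2$.

The two terms in the minimum in (2) are now at least
$$c\min_{n\in\mathcal N}n^{2-\alpha}\qquad\text{and}\qquad c\sum_{n\in\mathcal N}n^{2-2\alpha}.$$
For $\alpha<3/2$, the choice $\mathcal N=[T/4,T/2]$ gives $cT^{3-2\alpha}$. For $\alpha=3/2$, the choice $\mathcal N=[\sqrt T,T/2]$ gives $c\log T$.

**Critical instances.** Let $n_0=T/L^{\alpha-1}$, so that $u(n_0)=T^{1/\alpha}$. For $\sqrt T\le n\le n_0$, put
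$$\zeta=\frac{\alpha-1}{8M},\qquad\beta=\min\Big\{\frac16,\ \frac{c_0\zeta^{1-1/\alpha}}3\Big\},\qquad w_n=\beta u(n),\qquad\Lambda=1.$$
Then $w_n\le n$. Since $t=T-n\ge T/2$, we also have $3w_n\le T^{1/\alpha}/2\le t^{1/\alpha}$. The walk $W_k$ is centred, so Lemma A(vi) and (B1) give
$$\pi_n\ge\mathbb P\big(W_k(0,t]\ge t^{1/\alpha}\big)-\mathbb P\big(H_K(t)>w_n\big)\ge c.$$
Lemma A(v) with $z=\zeta L$ gives $\chi_n\ge\frac12T^{-(\alpha-1)/4}$.

For $\alpha<\varphi$, take $\mathcal N=[n_0/2,n_0]$. The sum in (2) is at least $cT^{1/\alpha}n_0^{1-\alpha}=c\rho(T)$. The other term is at least $cT^{1/\alpha-(\alpha-1)/4}$, which is of larger order.

For $\alpha=\varphi$, take $\mathcal N=[\sqrt T,n_0]$. Now $1/\alpha=\alpha-1$, so the sum is at least
$$cL^{2-\varphi}\sum_{n\in\mathcal N}\frac1n\ge cL^{3-\varphi}.$$
The other term is at least $cT^{1/(4\alpha)}$, again of larger order. □

### B.6. *Proof of Lemma 4*

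Each of $\hat b$ and $\hat\lambda_j$ averages $\ell$ independent variables in $[0,\omega^{1/4}]$. By Hoeffding's inequality, it differs from its mean by more than $\omega^{-1/4}$ with probability at most $2e^{-2\ell/\omega}\le2T^{-2}$. By (A2), the truncation bias is $O(\omega^{-(\alpha-1)/4})$. The $\hat\gamma_k$ are fixed linear combinations of these estimates. □

### B.7. *Proof of Proposition 2*

If $K=1$, then $G_1=0$ and $Q_t=0$ at each shortfall, so (1) proves (a). Parts (b) and (c) do not apply. Assume $K\ge2$.

Let $4\epsilon$ be the smallest of the gaps $\gamma_{k+1}-\gamma_k$ and the nonzero values $|\gamma_k|$. The estimation error is $o(\eta)$ and $\eta\to0$. For large $T$, the three cases in step 2 are therefore exactly $\gamma_k<0$, $\gamma_k=0$ and $\gamma_k>0$. Moreover,
$$\gamma_k+\epsilon\le\theta_k\le\gamma_{k+1}-\epsilon,\qquad C_\epsilon L<\ell/2.$$
Put $g_0=0$. By (A3), $g_{k-1}(n)\le g_k(n)+C_\epsilon L$ in every case. Hence, for $1\le k<K$,
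$$y_k(t)-y_{k-1}(t)>\ell/2,\qquad y_k(t)\le C(\ell+T-t).\tag{B2}$$

**(a)** The allotment rule and the ordering in (B2) give $Q_t\le y_{k-1}(t)$ at a $k$-shortfall. Call $s$ a *$k$-spill* if a class in $\{k+1,\dots,K\}$ receives a positive allotment at time $s$. At a $k$-spill, $Q_s\ge y_k(s)$.

By Lemma A(iv) and a union bound, with probability $1-O(T^{-2})$,
$$W_k(s,t]\ge-\gamma_k(t-s)-\kappa u(t-s)\qquad\text{for all }k\text{ and }\ell\le s<t\le T.$$
On this event we claim that, for $k<K$ and $s<t$,
$$y_k(s)+W_k(s,t]>y_{k-1}(t).\tag{B3}$$
If $\gamma_k=0$, the left side is at least $k\ell$, while $y_{k-1}(t)=(k-1)\ell$. If $\gamma_k\ne0$, then $y_k(s)-y_k(t)\ge(\gamma_k+\epsilon)(t-s)$. By (A3), the left side is then at least $y_k(t)-C_\epsilon L$, and (B2) proves the claim.

Suppose a $k$-shortfall at $t$ follows a $k$-spill, and let $s$ be the last $k$-spill before $t$. Only classes $1,\dots,k$ consume stock in $(s,t]$. So $Q_t\ge y_k(s)+W_k(s,t]>y_{k-1}(t)$, a contradiction.

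Hence $G_k(\tau_k)=0$, which is also true for $k=K$. By definition $D_k(\tau_k)=0$. Taking $s=\tau_k$ in (1) gives $\Delta_k\le Q_{\tau_k}$.

**(b)** We first show that, for $m\le n$,
$$y_{k-1}(t)-y_{k-1}(t+m)\le(\gamma_k-\epsilon)m.\tag{B4}$$
If $\gamma_{k-1}>0$, this follows from $\theta_{k-1}\le\gamma_k-\epsilon$. If $\gamma_{k-1}=0$, concavity of $u$ bounds the left side by $\kappa u(n)m/n$. Since $n\ge\ell$, this is at most $\kappa\omega^{1/\alpha-1}m$, which proves (B4) for large $T$.

Suppose there is a $k$-shortfall at $t$ and none later. Whenever a class $k$ request arrives at time $t+m$, it is served in full, so
$$y_{k-1}(t+m)\le Q_{t+m}\le Q_t+W_k(t,t+m]\le y_{k-1}(t)+W_k(t,t+m].$$
By (B4), the centred walk $W_k(t,t+m]+\gamma_km$ is at least $\epsilon m$ at every such $m\le n$. This event depends only on arrivals after $t$. Mark the class $k$ arrivals and apply Lemma A(iii).

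**(c)** For any $k$, let $s$ be the last $k$-shortfall up to time $t$, or $\ell$ if there is none. Then
$$Q_t\le y_{k-1}(s)+W_k(s,t].\tag{B5}$$
Define $Y_k=\max_{\ell\le s\le t}\{W_k(s,t]+(\gamma_k-\epsilon)(t-s)\}$. Since $y_{K-1}(t)\le Cn$, Lemma A(ii) gives
$$\mathbb E\min\{Y_k,y_{K-1}(t)\}\le Cn^{2-\alpha}.$$

On a regular instance, (B5) with $k=k^*$ gives $Q_t\le K\ell+Y_{k^*}$, which proves the bound.

On a critical instance, (B5) with $k=k^*$ and Lemma A(i) give $\mathbb EQ_t\le K\ell+CT^{1/\alpha}$. For the other bound, subadditivity of $u$ and (A3) give
$$y_{k^*}(s)\le C\ell+\kappa u(n)+\epsilon(t-s).$$
Since $\gamma_{k^*+1}\ge2\epsilon$, (B5) with $k=k^*+1$ yields $Q_t\le C\ell+\kappa u(n)+Y_{k^*+1}$. Finally $n^{2-\alpha}\le u(n)$, because $2-\alpha\le1/\alpha$. □

### B.8. *Proof of Theorem 2*

By Lemma 1(b), deleting the requests and supply of the first $\ell$ timesteps lowers $\mathbb E\,\mathrm{OFF}_T$ by $O(\ell)$. Rounding costs $O(1)$. The exceptional events in Lemma 4 and Proposition 2(a) cost $O(1/T)$. By Lemma 2, it remains to bound each $\mathbb EQ_{\tau_k}$ given accurate estimates.

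If $k=1$ or $\gamma_{k-1}<0$, then $Q_{\tau_k}\le y_{k-1}(\tau_k)\le K\ell$. This covers every $k$ on a light instance.

For the other $k$, values $\tau_k>T-\ell$ contribute $O(\ell)$ by (B2). Summing over the remaining values with Proposition 2(b) and (c) gives
$$\mathbb EQ_{\tau_k}\le C\ell+C\sum_{n=1}^Tn^{-\alpha}\psi(n).$$
On a regular instance the sum is $\sum_{n\le T}n^{2-2\alpha}=O(\rho(T)+1)$. On a critical instance, splitting at $n_0=T/L^{\alpha-1}$ bounds it by
$$L^{1-1/\alpha}\sum_{n\le n_0}n^{1/\alpha-\alpha}+CT^{1/\alpha}n_0^{1-\alpha}.$$
This is $O(T^{1/\alpha}n_0^{1-\alpha})=O(\rho(T))$ for $\alpha<\varphi$. It is $O(L^{3-\varphi})$ for $\alpha=\varphi$ and $O(L)$ for $\alpha>\varphi$. This proves the bound for Algorithm 1.

Next put $\phi(T)=\mathrm{Regret}^*_T/(\rho(T)+L)$ and suppose it is unbounded. Choose $\omega_T=\min\{L,\max_{3\le s\le T}\phi(s)^{1/2}\}$, which tends to infinity. At each large $T$ where $\phi$ sets a record, the bound just proved gives $\phi(T)\le C\phi(T)^{1/2}$. This contradicts unboundedness, so $\mathrm{Regret}^*_T=O(\rho(T)+L)$.

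If $\rho\not\equiv0$, then $\rho(T)\ge L$ for large $T$, and Theorem 1 gives the last claim. □

### B.9. *Proof of Theorem 3*

Both policies generate a binary plan online and follow it whenever stock permits.

**(a)** Put $h=T^{1/\alpha}$, $\tilde R_{it}=\min\{R_{it},h\}$ and $\boldsymbol p_1=\boldsymbol 0$. Plan $x_t=1$ exactly when $r_{j(t)}>\boldsymbol a_{j(t)}^\top\boldsymbol p_t$, and update
$$\boldsymbol e_t=\boldsymbol a_{j(t)}x_t-\tilde{\boldsymbol R}_t,\qquad\boldsymbol p_{t+1}=(\boldsymbol p_t+\boldsymbol e_t/h)^+.$$
No request using service $i$ is planned while $p_{it}\ge\bar r$, so $p_{it}\le\bar r+\bar a$ always. Also $\sum_{s\le t}e_{is}\le hp_{i,t+1}$. The plan therefore exceeds supply by $O(h)$, and Lemma 1(b) costs $O(h)$.

The expected planned reward at time $t$ equals
$$\mathbb Ef(\boldsymbol p_t)-\mathbb E\,\boldsymbol p_t^\top(\boldsymbol R_t-\tilde{\boldsymbol R}_t)+\mathbb E\,\boldsymbol p_t^\top\boldsymbol e_t.$$
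Summing $\|\boldsymbol p_{t+1}\|_2^2\le\|\boldsymbol p_t+\boldsymbol e_t/h\|_2^2$ over $t$ gives $\sum_t\boldsymbol p_t^\top\boldsymbol e_t\ge-\sum_t\|\boldsymbol e_t\|_2^2/(2h)$. Since $\mathbb E\,\mathrm{OFF}_T\le T\min f$, the regret is at most
$$C\Big(h+T\sum_i\mathbb E(R_{i1}-h)^++\frac Th\Big(1+\sum_i\mathbb E\min\{R_{i1},h\}^2\Big)\Big).$$
By (A2), this is $O(T^{1/\alpha})$. Under finite variance, take $h=\sqrt T$ and use $(R-h)^+\le R^2/h$ to obtain $O(\sqrt T)$.

**(b)** Let $\boldsymbol p^*$ be the unique minimiser. Since $f$ is convex with finitely many affine pieces, $f(\boldsymbol p)-f(\boldsymbol p^*)\ge c\|\boldsymbol p-\boldsymbol p^*\|_2$ for $\boldsymbol p\ge\boldsymbol 0$. A small change in $(\boldsymbol b,\boldsymbol\lambda)$ adds to $f$ a function with a small Lipschitz constant. So there is $0<\delta_0\le\min_ib_i/2$ such that $\boldsymbol p^*$ remains the unique minimiser when each parameter moves by at most $2\delta_0$.

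*The policy.* Estimate $(\hat{\boldsymbol b},\hat{\boldsymbol\lambda})$ as in step 1 of Algorithm 1. Consider the numbers $0\le\delta'\le\min_i\hat b_i$ for which a single price is optimal for all parameters $(\boldsymbol b',\hat{\boldsymbol\lambda})$ with $\|\boldsymbol b'-\hat{\boldsymbol b}\|_\infty\le\delta'$. Let $\hat\delta$ be half their supremum.

Keep a ledger with $\boldsymbol Z_\ell=\boldsymbol 0$ and $\boldsymbol Z_t=\boldsymbol Z_{t-1}+\boldsymbol R_t-\boldsymbol a_{j(t)}x_t$. At time $t$, set $\sigma_i=1$ if $Z_{i,t-1}>0$ and $\sigma_i=-1$ otherwise. Solve
$$\max\Big\{\sum_jr_j\xi_j:\ \sum_j\boldsymbol a_j\xi_j\le\hat{\boldsymbol b}+\hat\delta\boldsymbol\sigma,\quad0\le\xi_j\le\hat\lambda_j\Big\},$$
and plan to accept type $j$ with probability $\xi_j/\hat\lambda_j$, where $0/0=0$.

*Planned revenue.* Condition on accurate estimates. For large $T$, we have $\hat\delta\ge\delta_0/2$, and $\boldsymbol p^*$ is dual optimal for every program solved. By complementary slackness, types with $r_j>\boldsymbol a_j^\top\boldsymbol p^*$ are always planned and types with $r_j<\boldsymbol a_j^\top\boldsymbol p^*$ never are. The expected planned revenue is thus
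$$(T-\ell)f(\boldsymbol p^*)-\boldsymbol p^{*\top}\mathbb E\boldsymbol Z_T.\tag{B6}$$

*The ledger.* Fix $i$ and let $\delta=\delta_0/8$. Let $e_t=a_{ij(t)}x_t$, with conditional mean $\bar e_t$ given the past. Constraint $i$ is tight if $p_i^*>0$, and the estimation errors are $o(1)$. Hence:

- $\bar e_t\le b_i-2\delta$ when $Z_{i,t-1}\le0$;
- $\bar e_t\ge b_i+2\delta$ when $Z_{i,t-1}>0$ and $p_i^*>0$.

Over a window of length $m$, the ledger changes by
$$\sum(R_{it}-b_i)+\sum(\bar e_t-e_t)+\sum(b_i-\bar e_t).$$
With probability $1-O(T^{-2})$, in every window the first sum is at least $-\delta m-CL$ and the second has absolute value at most $\delta m+CL$. This follows from Lemma A(iv) with $d_t=0$, (A3) and Azuma's inequality. Work on this event.

If $Z_{it}<0$, start the window at the last earlier time with a nonnegative ledger. The third sum is then at least $2\delta m-C$, so $Z_{it}\ge-CL$. By Lemma 1(b), infeasibility costs $O(L)$.

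If $p_i^*>0$ and $Z_{iT}>0$, start the window at the last time with a nonpositive ledger. The third sum is at most $-2\delta m+C$, so
$$Z_{iT}\le CL+\max_{\ell\le s\le T}\sum_{t=s+1}^T(R_{it}-b_i-\delta).$$
Off the event, this inequality holds with $CT$ in place of $CL$, and infeasibility costs $O(T)$. Lemma A(ii) now gives $\mathbb EZ_{iT}\le CT^{2-\alpha}$. Substituting in (B6) completes the proof. □

### B.10. *Proof of Theorem 4*

Theorem 3 supplies the upper bounds. Since $\mathrm{OFF}_T-\mathrm{ALG}_T\ge0$ on every path, it suffices for the lower bounds to consider selected events. Both parts use the standard device of two possible futures that call for different past decisions.

**(a)** Put $h=T^{1/\alpha}$. Let $N_i(t)$ be cumulative demand minus cumulative supply of service $i$, and let $\bar N_i(t)=\max_{0\le s\le t}N_i(s)$. Service 2 is requested exactly once per timestep, so $N_1$ and $N_2$ are independent centred walks.

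Let $n_b(t)$ and $n_s(t)$ count the rejected bundles and singles. Feasibility means
$$n_b(t)\ge N_1(t),\qquad n_b(t)+n_s(t)\ge N_2(t)\qquad\text{for all }t.$$
The revenue forgone, relative to accepting everything, is $2n_b(T)+n_s(T)$.

*Hindsight.* Plan to reject the first $\bar N_1(T)$ bundles and the first $(\bar N_2(T)-\bar N_1(T))^+$ singles. By Lemma A(i), with probability $1-o(1)$ these rejections are complete by time $t_2=\lceil hL\rceil$. The plan then violates constraint $i$ by at most $\bar N_i(t_2)$, whose mean is $O(t_2^{1/\alpha})=o(h)$. By Lemma 1(b), with probability $1-o(1)$ hindsight forgoes at most
$$\bar N_1(T)+\max\{\bar N_1(T),\bar N_2(T)\}+h.\tag{B7}$$

*The first half.* Let $t_1=\lfloor T/2\rfloor$. By Lemma A(i), choose $\Lambda\ge1$ so that each walk stays within $\Lambda h$ of its starting point for $T$ steps with probability at least $1/2$. Lemma A(v), with a large constant $z$, gives $\mathbb P(\bar N_2(t_1)\ge16\Lambda h)\ge c$. For a large enough constant $\Lambda'$, Lemma A(i) then shows that
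$$A=\Big\{\max_{s\le t_1}|N_1(s)|\le\Lambda h,\quad16\Lambda h\le\bar N_2(t_1)\le\Lambda'h\Big\}$$
has probability bounded away from zero. On $A$ we have $n_b(t_1)+n_s(t_1)\ge\bar N_2(t_1)\ge16\Lambda h$, so one of two cases applies.

*Case 1: $n_b(t_1)\ge8\Lambda h$.* With conditional probability at least $1/4$, neither walk moves more than $\Lambda h$ after $t_1$. Then (B7) is at most $\bar N_2(t_1)+4\Lambda h$. The policy forgoes at least $\bar N_2(t_1)+8\Lambda h$.

*Case 2: $n_s(t_1)\ge8\Lambda h$.* By Lemma A(v) and independence, with conditional probability at least $c$ the walk $N_2$ moves at most $\Lambda h$ after $t_1$ while $N_1(T)-N_1(t_1)\ge(\Lambda'+2\Lambda)h$. Then $\bar N_1(T)\ge\bar N_2(T)$, so (B7) equals $2\bar N_1(T)+h$. The policy forgoes at least $2\bar N_1(T)+8\Lambda h$.

Every policy thus trails hindsight by at least $4\Lambda h$ with probability at least $c-o(1)$.

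**(b)** The expected-value LP maximises $2\xi_b+\xi_s$ subject to $\xi_b\le1/10$, $\xi_b+\xi_s\le1/5$ and the demand bounds. Its optimum $\xi_b=\xi_s=1/10$ lies strictly inside the demand bounds. Complementary slackness forces $p_1+p_2=2$ and $p_2=1$, so the dual price is unique.

Call an arrival stream *typical* on an interval if its cumulative total stays within $T/L$ of its mean there. By Lemma A(i), this has probability $1-o(1)$. By Lemma 1, a fractional plan with violations $o(T)$ can be made binary and feasible at cost $o(T)$. Let $U$ be the number of singles that the policy accepts by time $3T/4$.

*Case 1: $\mathbb P(U\le T/25)\ge1/2$.* Suppose $U\le T/25$ and all streams are typical. Accepting $1/8$ of each bundle and $1/2$ of each single shows that $\mathrm{OFF}_T\ge0.3T-o(T)$. The policy accepts at most $T/10+o(T)$ bundles and $T/25+T/20+o(T)$ singles, so it earns at most $0.29T+o(T)$. Its regret is $\Omega(T)$.

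*Case 2: $\mathbb P(U>T/25)\ge1/2$.* With probability at least $1/2-o(1)$, we have $U>T/25$, the requests and service 2 are typical throughout, and service 1 is typical up to $3T/4$. Independently of this event, with probability at least $cT^{1-\alpha}$, some $t\in(3T/4,7T/8]$ has $R_{1t}>T$.

When both events occur, consider the following plan. Up to time $3T/4$, accept $1/8$ of each bundle and $1/6$ of each single. Then accept nothing until $7T/8$, and accept only bundles, all of them, afterwards.

Up to $o(T)$, the first phase uses service 1 at rate $1/10$ and service 2 at rate $2/15$. In the last phase, the windfall covers service 1, and cumulative use of service 2 is
$$\frac T{10}+\frac45\Big(t-\frac{7T}8\Big)\le\frac t5.$$
Hence $\mathrm{OFF}_T\ge3T/8-o(T)$. The policy earns at most twice the supply of service 2 minus $U$, which is at most $9T/25+o(T)$. The gap is $\Omega(T)$ with probability at least $cT^{1-\alpha}$, so the regret is $\Omega(T^{2-\alpha})$. □
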